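# Sharp Mixing Thresholds for the Width of Transported Beta Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

For continuous i.i.d. scores, the calibration-conditional coverage of split conformal prediction has a beta law of width $n^{-1/2}$. Dependence can narrow this law. We determine when it can make the width $o(n^{-1/2})$. Among stationary scores with strong mixing coefficients $\alpha(r)=O(a(r))$, this is possible exactly when $\sum_r a(r)/r=\infty$. Absolute regularity has a different threshold: when $\beta(r)=O((\log r)^{-p})$, it is possible exactly when $p\le1/2$. The same thresholds decide whether a stationary binary sequence can have partial sums of variance $o(n)$. In particular, the positivity of the long-run variance, usually assumed in normal approximations for sample quantiles, is automatic under summable strong mixing. The lower bounds combine a stable form of Stam's inequality with cancellation across dyadic scales. The matching examples are rounded Gaussian processes.

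## 1 Introduction

Split conformal prediction at level $\gamma\in(0,1)$ accepts a test score when it is at most the $k_\gamma$-th smallest of $n$ calibration scores, where $k_\gamma=\lceil(n+1)\gamma\rceil$. Let $D_n$ be the probability of acceptance given the calibration sample. For continuous i.i.d. scores (Vovk, 2012),
$$
D_n\sim\operatorname{Beta}(k_\gamma,n+1-k_\gamma),\qquad \sqrt n\,\mathbb E|D_n-\gamma|\to\sqrt{2\gamma(1-\gamma)/\pi}.
$$

Ramos, Graziadei and Cabezas (2026) describe dependent calibration as a deformation of this law. For strongly mixing scores, their Wasserstein bound contains the term
$$
\sqrt{\frac{2}{\pi n}}\,\Big|\tau_\gamma-\sqrt{\gamma(1-\gamma)}\Big|,
$$
where $\tau_\gamma^2$ is the long-run variance of the indicators at level $\gamma$. They assume a polynomial mixing rate and, separately, that $\tau_\gamma>0$. The deformed law then has the same order of width as the beta law.

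Some dependence does change the order. Take $\gamma=0.9$ and draw scores in independent blocks of ten, with exactly nine in each block below the population quantile. The width becomes $O(1/n)$. A random offset makes this sequence stationary, but the offset is never forgotten. We ask how quickly a sequence can forget its past and still have a coverage law of width $o(n^{-1/2})$. We call this behavior *collapse*.

We give three results.

First, collapse is impossible when $\sum_r\alpha(r)/r<\infty$. No variance, density or maximal-correlation assumption is needed. Hence the hypothesis $\tau_\gamma>0$ can be deleted from the mixing results of Ramos et al.

Second, under absolute regularity a much slower rate rules out collapse: $\beta(r)=O((\log r)^{-p})$ with any $p>1/2$.

Third, we construct collapsing sequences that show both results are sharp. One of them has $\alpha(r)=O(1/\log r)$ and $\beta(r)=O(1/\sqrt{\log r})$.

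### 1.1 Related work

**Coverage laws under dependence.** Oliveira et al. (2024) and Barber and Pananjady (2026) give upper bounds on coverage error under mixing. Ramos et al. (2026) rely on the Berry–Esseen theorem of Lahiri and Sun (2009), whose condition (C.1)(ii) assumes a positive variance. Noonan (2026) finds the coverage variance for independent clusters, where it may vanish. Zhai, Cheng and Wu (2026, Proposition 4) prove positivity under a functional dependence condition, which holds when the coefficients are $O(r^{-a})$ with $a>3$. That condition is not comparable with mixing.

**Linear growth of variances.** The closest general result is due to Ibragimov (1975) and Bradley (1981). If the maximal correlations satisfy $\sum_r\rho(r)/r<\infty$ and the variance of the partial sums tends to infinity, then it grows linearly. Since $\alpha\le\rho/4$ and there is no reverse inequality, our strong mixing condition is weaker. It does not control correlations between long sums, so their argument does not apply.

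Bounded variance is better understood. Janson (2015) treats $m$-dependent sums, and Aizenman, Goldstein and Lebowitz (2001) show that bounded fluctuations of counts force periodicity. We use the latter idea in Lemma 2. For point processes, sublinear variance is called hyperuniformity (Lachièze-Rey, 2025).

**Sources of the methods.** The projection step in Lemma 4 is the classical proof of the Fisher information inequality (Stam, 1959; Blachman, 1965), applied to Huber's (1964) variational formula. Comparing shifts with dyadic martingales is standard in ergodic theory (Jones et al., 1998). The Gaussian ingredient of our example, including its mixing behavior, is of the kind studied by Helson and Sarason (1967) and Ibragimov and Rozanov (1978). Our lower bounds show that the Gaussian thresholds govern all binary sequences.

## 2 Background

### 2.1 Conformal Prediction

Fix $\gamma\in(0,1)$. A *score process* is a strictly stationary sequence $(T_i)_{i\in\mathbb Z}$ with a continuous marginal distribution function $F$. We use the decoupled setting of Ramos et al.: the test score has law $F$ and is independent of $T_1,\dots,T_n$. With $U_i=F(T_i)$ and $k_\gamma\le n$,
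$$
D_n=U_{(k_\gamma)},\qquad \mathcal W_n:=\mathbb E|D_n-\gamma|.
$$
The width $\mathcal W_n$ is the $W_1$ distance from the coverage law to the point mass at $\gamma$. The law *collapses* if $\mathcal W_n=o(n^{-1/2})$. Put
$$
X_i=\mathbf 1\{U_i\le\gamma\},\qquad S_n=\sum_{i=1}^n(X_i-\gamma).
$$

**Lemma 1 (Coverage and Counts).** *For $k_\gamma\le n$ and $x,\eta>0$,*
$$
\mathbb P(|S_n|>x+2)\le\mathbb P(|D_n-\gamma|>\eta)+2n\eta/x. \tag{1}
$$
*If the coverage law collapses, or if $\operatorname{Var}S_n=o(n)$, then there is a sequence $w_n=o(\sqrt n)$ such that*
$$
\mathbb P(|S_n|>x)\le(w_n/x)^{1/2}\qquad\text{for all }n\ge1,\ x>0. \tag{C}
$$

The proof is in Appendix A.1. Below, $c$ and $C$ are positive constants that may depend on the process and on $\gamma$. In Section 3.1 and its proofs they are absolute.

### 2.2 Mixing Coefficients

Consider the past $(T_i)_{i\le0}$ and the future $(T_i)_{i\ge r}$. The coefficient $\alpha(r)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past events $A$ and future events $B$. The coefficient $\beta(r)\ge\alpha(r)$ is the total variation distance between their joint law and the product of their laws. We always assume $\alpha(r)\to0$, and write
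$$
r_j=\lceil2^{j/6}\rceil,\qquad\alpha_j=\alpha(r_j),\qquad\beta_j=\beta(r_j).
$$

We use three published facts.

- **(F1)** Let $\Psi$ and $\Psi'$ be bounded functions of the past and the future, respectively, with values in a separable real Hilbert space. Then $|\mathbb E\langle\Psi,\Psi'\rangle-\langle\mathbb E\Psi,\mathbb E\Psi'\rangle|\le10\,\alpha(r)\|\Psi\|_\infty\|\Psi'\|_\infty$ (Dehling and Philipp, 1982, Lemma 2.2).
- **(F2)** Both coefficients are subadditive when independent sequences are combined (Bradley, 2005, Section 5).
- **(F3)** If the partial sums of a stationary ergodic real sequence are tight, its first term equals $g\circ\mathsf T-g$ almost surely for some measurable $g$. Here $\mathsf T$ is the shift (Schmidt, 1977).

Take four independent copies of $X$ and set
$$
\xi_i=X_i^{(1)}-X_i^{(2)}+X_{-i}^{(3)}-X_{-i}^{(4)},\qquad Z_n=\xi_1+\dots+\xi_n.
$$
Then $|\xi_i|\le2$, and the law of $\xi$ is invariant under shifts, sign change and time reversal. Its mixing coefficients are at most $4\alpha$ and $4\beta$.

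The characteristic function of $Z_n$ is $\psi_n(\omega)=|\mathbb Ee^{\mathrm i\omega S_n}|^4$. Moving a window by $r$ places changes its sum by at most $4r$, so (F1) gives
$$
|\psi_{n+n'}(\omega)-\psi_n(\omega)\psi_{n'}(\omega)|\le\varepsilon(\omega):=C\inf_{r\ge1}\{\alpha(r)+r|\omega|\}. \tag{2}
$$
Note that $\varepsilon(\omega)\to0$ as $\omega\to0$. We measure concentration through
$$
\omega_j=\inf\{\omega>0:\psi_{2^j}(\omega)\le1/2\},\qquad\theta_j=2^{j/2}\omega_j.
$$
Under (C), $Z_n/\sqrt n\to0$ in probability, and therefore $\theta_j\to\infty$.

**Lemma 2 (Counts Spread Out).** *For all large $j$, $\omega_{j+1}\le\omega_j\le C2^{-j/3}$.*

The proof is in Appendix A.2.

## 3 A Doubling Framework for Coverage Laws

For independent scores, doubling the sample convolves the law of the count with itself. We measure the failure of this identity using functions that are at most quadratic near the origin and bounded far from it.

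**Definition 3 (Doubling Defect).** For $R\ge1$, let $\mathcal F_R$ consist of the functions
$$
H(x)=\int(1-\cos\omega x)\,\mathfrak m(d\omega),\qquad\int(\omega^2+R^{-2})\,|\mathfrak m|(d\omega)\le1,
$$
where $\mathfrak m$ is a signed measure. For symmetric laws $\lambda,\lambda'$ and independent $V,V'\sim\lambda$, set
$$
\Delta_R(\lambda,\lambda')=\sup_{H\in\mathcal F_R}\Big|\mathbb EH\Big(\frac{V+V'}{\sqrt2}\Big)-\int H\,d\lambda'\Big|,\qquad v_R(\lambda)=\mathbb E\min(V^2,R^2).
$$

The class $\mathcal F_R$ grows with $R$. Its members satisfy $|H(x)|\le2\min(x^2,R^2)$ and $|H'|\le R$. If $\lambda,\lambda'$ have characteristic functions $f,\tilde f$, and $d(\omega)=|f(\omega/\sqrt2)^2-\tilde f(\omega)|$, then for every $\Omega>0$,
$$
d(\omega)\le(\omega^2+R^{-2})\Delta_R,\qquad\Delta_R\le R^2\sup_{|\omega|\le\Omega}d(\omega)+2\Omega^{-2}. \tag{3}
$$

### 3.1 The Cost of Contraction

The first lemma supplies a quantity that is comparable to the inverse truncated variance and almost monotone under doubling.

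**Lemma 4 (Stable Stam Inequality).** *There are functionals $I_R$ on symmetric laws with the following property. For every $B\ge1$ there are $R_B,c_B>0$ such that, if $R_B\le R\le R'$, $v_R(\lambda)\le B$ and $v_{R'}(\lambda')\le B$, then*
$$
\frac{c}{1+v_R(\lambda)}\le I_R(\lambda)\le\frac{C}{1+v_R(\lambda)}
$$
*and*
$$
I_{R'}(\lambda')\le I_R(\lambda)+C\Delta_{R'}(\lambda,\lambda')+Ce^{-c_BR^2}.
$$

The proof is in Appendix A.3.

For $j\ge2$, let $R_j^2=2^{m_j}$ be the least power of two exceeding $A\log j$. The absolute constant $A\ge2$ is fixed in Proposition 6. For a sequence of symmetric laws $\lambda_j$, write $f_j$ for their characteristic functions and
$$
\Delta_j=\Delta_{R_{j+1}}(\lambda_j,\lambda_{j+1}).
$$

**Lemma 5 (Backward Doubling).** *Let $0\le h-j\le m_j$ and $0<\rho\le1$. Suppose that $\sum_{l=j}^{h-1}\Delta_l\le1$, and that $f_l(\omega)\ge1/3$ for $|\omega|\le\rho2^{(l-h)/2}$ and $j\le l\le h$. Then*
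$$
1-f_j(\omega)\le20\cdot2^{j-h}\qquad\text{for }|\omega|\le\rho2^{(j-h)/2}.
$$
*If $h=j+m_j$, then also $v_{R_j}(\lambda_j)\le560/\rho^2$.*

**Proposition 6 (Cost of Contraction).** *There are absolute constants $A,j_*,c_*>0$ and $\delta\in(0,1)$ with the following property. Let $j_*\le i<k$ and $2^{(i-k)/2}\le\delta$. Suppose that $f_i(\delta)\le2/3$ and*
$$
f_j(\omega)\ge1/3\qquad\text{for }|\omega|\le\max\{\delta,2^{(j-k)/2}\},\quad i\le j\le k.
$$
*Then $\sum_{j=i}^{k-1}\Delta_j\ge c_*$.*

The proofs are in Appendices A.4 and A.5. Narrowing a law by the factor $\delta$ thus costs a fixed total defect, however many doublings it takes.

### 3.2 Epochs

Fix $j_0\ge j_*$ so large that $\omega_{j+1}\le\omega_j$ and $j\omega_j/\delta\le2^{-j/4}$ for $j\ge j_0$. An interval $[i,k]$ with $i\ge j_0$ is an *epoch* if
$$
\theta_j\ge\theta_i\quad(i\le j\le k),\qquad\theta_k\ge\theta_i/\delta.
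$$
Its *zoom* is $\sigma=\theta_i/\delta$. Its *exact laws* are the laws of $\sigma2^{-j/2}Z_{2^j}$.

**Lemma 7 (Epochs).**

*(a) On an epoch, any symmetric laws within total variation $1/12$ of the exact laws satisfy $\sum_{j=i}^{k-1}\Delta_j\ge c_*$.*

*(b) On an epoch, $j\sigma2^{-j/2}\le2^{-j/4}$, and the exact laws satisfy $\Delta_j\le C(\alpha_j\log j+j^{-2})$.*

*(c) Every interval $[j_0,k]$ contains at least $c\log\theta_k-C$ epochs with disjoint interiors and zooms at most $\theta_k$.*

The proof is in Appendix A.6.

### 3.3 Cancellation Across Scales

Part (b) uses the mixing coefficient once at each scale. To reach the sharp thresholds, we use it only once for the whole block of scales $J\le j<2J$.

Let $P_J$ be the joint law of
$$
x=(\xi_0,\xi_{-1},\dots),\qquad y=(\xi_{r_J+1},\xi_{r_J+2},\dots).
$$
Both sequences have the same law $\mu$. The law $P_J$ is invariant under exchanging them and under changing both signs. Let $a_j(x)$ be the sum of the first $2^j$ coordinates of $x$.

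**Proposition 8 (Cancellation Across Scales).** *Assume (C). Let $J$ be large, $q=\log J$ and $\Lambda\ge e$. For $J\le j<2J$, let $h_j:\mathbb R\to\mathbb C$ satisfy*
$$
|h_j|\le1,\qquad\operatorname{Lip}(h_j)\le\min\{\Lambda2^{-j/2},2^{-j/4}\}.
$$
*Put $M=\sqrt{J\log\Lambda}\,(\log J)^{3/2}$. For $f=\sum_jh_j\circ a_j$ and for $f=\sum_jh_j\circ a_{j+1}$,*
$$
\|f(x)-f(y)\|_{L^q(P_J)}\le CM. \tag{4}
$$
*Moreover, $\Gamma(x,y)=\sum_j\{h_j(a_j(x)+a_j(y))-h_j(a_{j+1}(x))\}$ satisfies*
$$
\|\Gamma\|_{L^q(P_J)}\le CM,\qquad|\mathbb E_{P_J}\Gamma|\le1/J. \tag{5}
$$

The proof, in Appendix A.7, does not use mixing. The square-root cancellation comes from the binary digits of a random time origin.

## 4 Applications

### 4.1 Strongly Mixing Scores

Lemma 7 gives a lower bound at every mixing rate.

**Theorem 9 (Width at Any Mixing Rate).** *For every strongly mixing score process there are $c,C>0$ such that, for all large $n$,*
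$$
\mathbb P\left(|D_n-\gamma|>\frac{c}{\sqrt n}\exp\Big\{-C\sum_{r=3}^n\frac{\alpha(r)\log\log r}{r}\Big\}\right)\ge\frac1{80}.
$$

Proposition 8 removes the iterated logarithm from the criterion for collapse.

**Theorem 10 (No Collapse under Strong Mixing).** *If $\sum_r\alpha(r)/r<\infty$, then (C) fails. Hence*
$$
\limsup_n\sqrt n\,\mathcal W_n>0,\qquad\limsup_n\frac{\operatorname{Var}S_n}{n}>0.
$$

The proofs are in Appendices A.8 and A.9.

**Corollary 11 (Automatic Nondegeneracy).** *If $\sum_r\alpha(r)<\infty$, then for every $\gamma\in(0,1)$,*
$$
\tau_\gamma^2:=\sum_{r\in\mathbb Z}\operatorname{Cov}(X_0,X_r)>0.
$$

Indeed, the series converges absolutely, so $\operatorname{Var}S_n/n\to\tau_\gamma^2$, and Theorem 10 applies.

### 4.2 Absolutely Regular Scores

Under absolute regularity, a block of $J$ scales has total defect of order $\sqrt J\beta_J$ up to logarithms, once a small set of pasts is discarded. This halves the critical exponent.

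**Theorem 12 (No Collapse under Absolute Regularity).** *The conclusions of Theorem 10 also hold if*
$$
\sum_{r\ge3}\frac{\beta(r)(\log\log r)^{5/2}}{r\sqrt{\log r}}<\infty.
$$

The proof is in Appendix A.10.

### 4.3 Example: a rounded Gaussian process

Start with a Gaussian sequence whose spectral density tends slowly to zero at the origin. Add the drift $\gamma$ to its partial sums, correct the path so that its increments lie in $[0,1]$, and take integer parts. The resulting increments decide which scores fall below the target quantile.

**Theorem 13 (Collapsing Score Processes).** *Let $b:\mathbb N\to(0,1]$ be nonincreasing with limit zero. There is a score process with uniform marginals and no ties such that*
$$
\alpha(r)\le Cb(\lceil r^{1/3}\rceil)+\frac Cr,\qquad
\beta(r)\le C\Big(\sum_{k>r^{1/3}}\frac{b(k)^2}{k}\Big)^{1/2}+\frac Cr,
$$
*and*
$$
n\mathcal W_n^2+\frac{\operatorname{Var}S_n}{n}\le C\exp\Big\{-c\sum_{k\le n}\frac{b(k)}k\Big\}.
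$$

The proof is in Appendix A.11. Combining it with the lower bounds gives our main result.

**Theorem 14 (Sharp Thresholds).** *Fix $\gamma\in(0,1)$.*

*(i) Let $a(r)\ge1/r$ be nonincreasing with limit zero. A collapsing score process with $\alpha(r)=O(a(r))$ exists if and only if $\sum_ra(r)/r=\infty$.*

*(ii) Let $p>0$. A collapsing score process with $\beta(r)=O((\log r)^{-p})$ exists if and only if $p\le1/2$.*

*Both statements remain true with collapse replaced by $\operatorname{Var}S_n=o(n)$.*

Necessity follows from Theorems 10 and 12. For sufficiency in (i), apply Theorem 13 with $b(k)=\min\{1,a(k^3)\}$. Cauchy condensation gives $\sum_kb(k)/k=\infty$. For (ii), take $b(k)=1/\log(k+2)$.

We also obtain the size of the possible gain beyond the threshold. Suppose $\alpha(r)=O((\log r)^{-p})$ with $0<p<1$. Theorem 9 gives
$$
\mathcal W_n\ge c\,n^{-1/2}\exp\{-C(\log n)^{1-p}\log\log n\}
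$$
for every such process. Theorem 13 gives one with $\mathcal W_n\le Cn^{-1/2}\exp\{-c(\log n)^{1-p}\}$.

## 5 Conclusion

Mixing dependence cannot improve the order $n^{-1/2}$ of the beta law unless the mixing is logarithmically slow. The critical rate is $1/\log r$ for strong mixing and $1/\sqrt{\log r}$ for absolute regularity. The polynomial regime of Ramos et al. is far from both thresholds, and its nondegeneracy assumption is redundant.

For strong mixing the series criterion is exact. For absolute regularity the exponent is exact, but we do not know whether the factor $(\log\log r)^{5/2}$ in Theorem 12 can be removed. Theorems 10 and 12 bound a limit superior, whereas Theorem 9 holds at every large sample size. All results concern a decoupled test score, and each example is built for one prescribed level.

## Appendix A. Proofs

We often use the following inequality for the characteristic function of a symmetric law:
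$$
1-f(N\omega)\le N^2(1-f(\omega)),\qquad N\in\mathbb N. \tag{6}
$$

### A.1 Proof of Lemma 1

On the event $|D_n-\gamma|\le\eta$, both $k_\gamma$ and $\sum_{i=1}^nX_i$ lie between $\#\{i:U_i<\gamma-\eta\}$ and $\#\{i:U_i\le\gamma+\eta\}$. The difference of these two counts has mean at most $2n\eta$. Since $|k_\gamma-n\gamma|\le2$, Markov's inequality gives (1).

Bounding $\mathbb P(|D_n-\gamma|>\eta)$ by $\mathcal W_n/\eta$ and optimizing in $\eta$ gives
$$
\mathbb P(|S_n|>x+2)\le(8n\mathcal W_n/x)^{1/2}.
$$
So collapse implies (C) with $w_n=16n\mathcal W_n+4$. For the finitely many $n$ with $k_\gamma>n$, take $w_n=n$. If $\operatorname{Var}S_n=o(n)$, Chebyshev's inequality gives (C) with $w_n=(\operatorname{Var}S_n)^{1/2}$. ∎

### A.2 Proof of Lemma 2

We first show that $\inf_j\omega_j=0$. Suppose not. For small $\omega$, the numbers $u_j=1-\psi_{2^j}(\omega)$ are then all at most $1/2$. By (2), $u_{j+1}\ge\frac32u_j-\varepsilon(\omega)$, so boundedness forces $u_j\le2\varepsilon(\omega)$. For any $n$, choose $2^j>n$ and apply (2) again:
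$$
\psi_n(\omega)\ge\psi_{2^j}(\omega)-\varepsilon(\omega)\ge1-3\varepsilon(\omega).
$$
Thus the symmetrizations of $S_n$ are tight. So is $S_n-s_n$, where $s_n$ is a median of $S_n$.

Choose $K$ with $\mathbb P(|S_n-s_n|>K)<1/3$ for all $n$. Stationarity gives $|s_{n+n'}-s_n-s_{n'}|\le3K$, and hence $|s_{ln}/l-s_n|\le3K$. The ergodic theorem gives $s_{ln}/l\to0$ as $l\to\infty$. Therefore $|s_n|\le3K$, and $S_n$ is tight.

By (F3), $X_1-\gamma=g\circ\mathsf T-g$. Since $X_1$ is an integer, $e^{2\pi\mathrm ig}$ is an eigenfunction of the shift with eigenvalue $e^{-2\pi\mathrm i\gamma}\ne1$. A mixing system has no such eigenfunction. This proves the claim.

Now take $j$ with $\varepsilon(\omega_j)\le1/100$. Then $\psi_{2^{j+1}}(\omega_j)\le1/4+1/100$, so $\omega_{j+1}\le\omega_j$. By (6), $\psi_{2^j}(\omega_j/2)\le7/8$. Three applications of (2) give
$$
\psi_{2^{j+3}}(\omega_j/2)\le(7/8)^8+7/100<1/2.
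$$
Hence $\omega_{j+3}\le\omega_j/2$. Both inequalities persist by induction. ∎

### A.3 Proof of Lemma 4

**The functional.** Fix a smooth even cutoff $0\le\chi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-6/5,6/5]$. Let $\mathcal G_R$ consist of the functions
$$
g(y)=\int_0^yu(z)\chi(z/R)\,dz,
$$
where $u$ is even and $C^2$ on $[-6R/5,6R/5]$, with
$$
u(0)=1,\qquad|u'|\le\frac1{4R},\qquad|u''|\le\frac1{R^2}.
$$
Then $0.7\le u\le1.3$, and
$$
0.7\min(|y|,R)\le|g(y)|\le2\min(|y|,R),\qquad|g''|\le C/R,\qquad|g'''|\le C/R^2.
$$
Let $Y=V+\zeta$, with $V\sim\lambda$ and an independent standard normal $\zeta$. Define
$$
I_R(\lambda)=\sup_{g\in\mathcal G_R,\ a\ge0}\mathbb E[2ag'(Y)-a^2g(Y)^2]=\sup_{g\in\mathcal G_R}\frac{(\mathbb Eg'(Y))^2}{\mathbb Eg(Y)^2}.
$$

The density of $Y$ is bounded by one, and $|Y|\ge|V|$ with conditional probability at least $1/2$. Hence
$$
c(1+v_R(\lambda))\le\mathbb E\min(Y^2,R^2)\le2(1+v_R(\lambda)).
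$$
In particular, $p_0:=\mathbb P(|Y|>R/5)\le50(1+B)/R^2$ is as small as we wish when $R_B$ is large. This proves the two-sided bound. It also shows that, in the supremum defining $I_{R'}(\lambda')$, we may restrict to $c/(1+B)\le a\le C$. Fix such an $a$ and a function $g\in\mathcal G_{R'}$.

**Passing to an independent sum.** Put
$$
H(x)=\mathbb E[2ag'(x+\zeta)-a^2g(x+\zeta)^2].
$$
We claim that $H-H(0)\in C\mathcal F_{R'}$. The even functions
$$
y\mapsto g'(R'y),\qquad y\mapsto (R')^{-2}\{g(R'y)^2-g(\infty)^2\}
$$
are supported in $[-6/5,6/5]$. They have bounded $C^2$ and $C^3$ norms, respectively. By Cauchy–Schwarz and Plancherel, the Fourier transform of $g'$ has bounded $L^1$ norm. That of $g^2-g(\infty)^2$ has bounded $L^1$ norm with weight $\omega^2+(R')^{-2}$. Smoothing by $\zeta$ multiplies both by $e^{-\omega^2/2}$, and the claim follows.

Let $Y'$ be an independent copy of $Y$, and let $W=(Y+Y')/\sqrt2$. By the claim,
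$$
\int H\,d\lambda'\le\mathbb E[2ag'(W)-a^2g(W)^2]+C\Delta_{R'}(\lambda,\lambda'). \tag{7}
$$

**Projection.** Define the odd nondecreasing function
$$
g_1(y)=\sqrt2\,\mathbb Eg\big((y+Y')/\sqrt2\big).
$$
Then $\mathbb Eg'(W)=\mathbb Eg_1'(Y)$. The centered variable $g(W)$ has conditional means $g_1(Y)/\sqrt2$ and $g_1(Y')/\sqrt2$, which are orthogonal. Thus $\mathbb Eg(W)^2\ge\mathbb Eg_1(Y)^2$, and
$$
\mathbb E[2ag'(W)-a^2g(W)^2]\le\mathbb E[2ag_1'(Y)-a^2g_1(Y)^2]. \tag{8}
$$

**Returning to the class.** If $|y|\le6R/5$ and $|Y'|\le R/5$, then $|y+Y'|/\sqrt2<R'$, where the cutoff equals one. Consequently $b:=g_1'(0)\ge0.95(1-p_0)$. For $|y|\le6R/5$ we also have
$$
|g_1''(y)|\le\frac{1+Cp_0}{4\sqrt2R},\qquad|g_1'''(y)|\le\frac{1+Cp_0}{2R^2}.
$$
For small $p_0$, the function $u=g_1'/b$ therefore defines a member $g_2$ of $\mathcal G_R$.

The difference $h=g_1-bg_2$ is odd, nondecreasing and zero on $[-R,R]$. Hence $g_2h\ge0.7R|h|$. Gaussian integration by parts gives $\mathbb Eh'(Y)=\mathbb E\zeta h(Y)$. With all functions evaluated at $Y$,
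$$
\begin{aligned}
\mathbb E[2ag_1'-a^2g_1^2]-\mathbb E[2abg_2'-a^2b^2g_2^2]
&=\mathbb E[2a\zeta h-a^2h^2-2a^2bg_2h]\\
&\le\mathbb E(|\zeta|-0.7abR)_+^2\le Ce^{-c_BR^2}.
\end{aligned}
$$
The subtracted expectation is at most $I_R(\lambda)$. Combine this with (7) and (8), and take the supremum over $g$ and $a$. ∎

### A.4 Proof of Lemma 5

For $|\omega|\le\rho$, put $y_l=f_l(2^{(l-h)/2}\omega)\in[1/3,1]$. Since $R_{l+1}^{-2}\le2^{j-h}$, (3) gives
$$
|y_{l+1}-y_l^2|\le2\cdot2^{l+1-h}\Delta_l.
$$
The logarithm is $9$-Lipschitz on $[1/9,1]$. So $z_l=-2^{h-l}\log y_l$ satisfies $|z_{l+1}-z_l|\le18\Delta_l$. Hence $z_j\le\log3+18<20$, and $1-y_j\le-\log y_j\le20\cdot2^{j-h}$.

If $h=j+m_j$, then (6) with $N=\lceil1/\rho\rceil$ gives $1-f_j\le80\rho^{-2}R_j^{-2}$ on $[0,1/R_j]$. Average over this interval and use $1-(\sin u)/u\ge\min(u^2,1)/7$. ∎

### A.5 Proof of Proposition 6

We may assume $\sum_j\Delta_j\le1$, and we take $\delta<1/16$.

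Suppose first that $k-i\le m_i$, and put $s=2^{(i-k)/2}\le\delta$. Lemma 5 with $\rho=1$ gives $1-f_i\le20s^2$ on $[0,s]$. By (6),
$$
1/3\le1-f_i(\delta)\le20\lceil\delta/s\rceil^2s^2\le80\delta^2,
$$
a contradiction.

We can therefore take the largest $k'\ge i$ with $k'+m_{k'}\le k$. Since $m_{j+1}\le m_j+1$, we have $k'+m_{k'}\ge k-1$. Apply Lemma 5 first with $\rho=\delta$, and then with $\rho=2^{(k'+m_{k'}-k)/2}$. This gives
$$
v_{R_j}(\lambda_j)\le B:=560/\delta^2\quad(i\le j\le k'),\qquad v_{R_{k'}}(\lambda_{k'})\le1120.
$$
If $R_i\ge2/\delta$, we also have
$$
1/3\le1-f_i(\delta)\le\tfrac12\delta^2v_{R_i}(\lambda_i).
$$

For large $j_*$, Lemma 4 now gives $I_{R_{k'}}(\lambda_{k'})\ge c_1$ and $I_{R_i}(\lambda_i)\le C_1\delta^2$. The constants $c_1,C_1$ do not depend on $\delta$ or $A$. Fix $\delta$ with $C_1\delta^2\le c_1/2$, which fixes $B$. Then choose $A$ so that $e^{-c_BR_j^2}\le j^{-2}$. Summing the last inequality of Lemma 4 yields
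$$
\frac{c_1}2\le C\sum_{j=i}^{k-1}\Delta_j+C\sum_{j\ge j_*}j^{-2}.
$$
Taking $j_*$ large proves the proposition. ∎

### A.6 Proof of Lemma 7

Since $\omega_j$ is nonincreasing, $\theta_{j+1}\le\sqrt2\,\theta_j$.

(a) The characteristic function of the $j$-th exact law first reaches $1/2$ at
$$
\theta_j/\sigma\ge\max\{\delta,2^{(j-k)/2}\}.
$$
For $j=i$ this point is $\delta$, so $2^{(i-k)/2}\le\delta$. A perturbation of total variation $1/12$ changes a characteristic function by at most $1/6$. Proposition 6 applies.

(b) We have $j\sigma2^{-j/2}\le j\omega_j/\delta\le2^{-j/4}$. Use (3) with $\Omega=j$, followed by (2) with $r=r_j$:
$$
\Delta_j\le C(\log j)(\alpha_j+r_j2^{-j/4})+2j^{-2}\le C(\alpha_j\log j+j^{-2}).
$$

(c) Start with $k_0=k$. Let $k_{l+1}$ be the largest $i\in[j_0,k_l)$ with $\theta_i\le\delta\theta_{k_l}$, if there is one. Then $[k_{l+1},k_l]$ is an epoch with zoom at most $\theta_{k_l}\le\theta_k$. Maximality gives $\theta_{k_{l+1}}\ge\delta\theta_{k_l}/\sqrt2$. The procedure can stop only when $\theta_{k_l}<\theta_{j_0}/\delta$, which gives the stated count. ∎

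### A.7 Proof of Proposition 8

Let $Z(I)$ be the sum of $\xi$ over an interval $I$. Closing the gap between $x$ and $y$ changes each sum in (4) and (5) by at most
$$
\sum_{j\ge J}4r_J2^{-j/4}\le1/J.
$$
After this change, each sum has, up to sign, the form
$$
\sum_{j=J}^{2J-1}(Y_j-Y_j\circ\mathsf T^{s_j}),\qquad Y_j=h_j(Z(I_j)),\quad s_j\in\{2^j,2^{j+1}\}. \tag{9}
$$
This has mean zero, so only its $L^q$ norm remains to be bounded.

Let $K=\lceil2\log_2\Lambda+4q\log_2J\rceil$. We prove the bound $C\sqrt{qKJ}$, which is at most $CM$. It is trivial if $K>J$, so assume $K\le J$.

By (C) and a union bound, $\mathbb E\min(1,s|Z_u|)\le C(s\sqrt u)^{1/2}$. Moving an interval by $u$ places changes its sum by the difference of two sums of length $u$. Hence, for $0\le u<2^{j-K}$,
$$
\|Y_j\circ\mathsf T^u-Y_j\|_1\le C(\Lambda2^{-K/2})^{1/2}\le CJ^{-q}. \tag{10}
$$

Take $N$ uniform on $\{0,\dots,2^{2J+K}-1\}$ and independent of $\xi$. Composing (9) with $\mathsf T^N$ preserves its law. Let $N_j$ be $N$ rounded down to a multiple of $2^{j-K}$. Obtain $N_j'$ by adding $s_j$ to $N_j$ cyclically within the dyadic interval of length $2^{j+K}$ that contains $N$. Set
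$$
d_j=Y_j\circ\mathsf T^{N_j}-Y_j\circ\mathsf T^{N_j'}.
$$

The addition wraps around with probability at most $2^{1-K}$. By (10), $d_j$ differs from the $j$-th shifted summand by at most $CJ^{-q}$ in $L^1$. The difference is bounded by four, so its $L^q$ norm is at most $C/J$.

The variable $d_j$ depends only on $\xi$ and on the binary digits of $N$ in positions at least $j-K$. Given $\xi$ and the digits in positions at least $j+K$, the variables $N_j$ and $N_j'$ have the same law. Thus $d_j$ has conditional mean zero.

Along each residue class modulo $2K$, taken in decreasing order of $j$, the $d_j$ are therefore bounded martingale differences. Azuma's inequality bounds the $L^q$ norm of their sum by $C\sqrt{qJ/K}$. Summing over the $2K$ classes completes the proof. ∎

### A.8 Proof of Theorem 9

Sum parts (a) and (b) of Lemma 7 over the epochs in part (c). This gives
$$
\log\theta_k\le C+C\sum_{j\le k}\alpha_j\log j\le C+C\sum_{r=3}^{2^k}\frac{\alpha(r)\log\log r}{r}. \tag{11}
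$$
The second inequality uses monotonicity of $\alpha$ on the ranges $2^{j/6-1}<r\le2^{j/6}$, which have bounded overlap.

For large $n$, take $k$ with $2^k\le n<2^{k+1}$. By (2), $\psi_n(\omega_k)\le0.6$, so $|\mathbb Ee^{\mathrm i\omega_kS_n}|\le0.9$. Put $x_n=1/(20\omega_k)$. Then
$$
0.1\le\mathbb E|1-e^{\mathrm i\omega_kS_n}|\le0.05+2\,\mathbb P(|S_n|>x_n),
$$
so $\mathbb P(|S_n|>x_n)\ge1/40$.

Lemma 2 gives $x_n\ge4$ for large $n$. Apply (1) with $x=x_n-2$ and $\eta=x_n/(320n)$ to get $\mathbb P(|D_n-\gamma|>\eta)\ge1/80$. Since $\eta\ge c/(\theta_k\sqrt n)$, the theorem follows from (11). ∎

### A.9 Proof of Theorem 10

Suppose that (C) holds, so that $\theta_j\to\infty$. The hypothesis gives $\sum_j\alpha_j<\infty$, and monotonicity gives $j\alpha_j\to0$. By (11), $\theta_j\le j^C$.

Choose an arbitrarily large $i$ such that $\theta_j\ge\theta_i$ for all $j\ge i$. Then $[i,k]$ is an epoch for all large $k$, with zoom $\sigma\le i^C$. We construct laws that contradict Lemma 7(a). No constant below depends on $i$.

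Write $z_j=\sigma2^{-j/2}a_j$. By Lemma 7(b), the exact laws satisfy $\sum_{l=j}^{j+m_j-1}\Delta_l\le1$ for all $j\ge i$. Lemma 5 therefore gives
$$
\int\min(z_j^2,R_j^2)\,d\mu\le B:=560/\delta^2.
$$

**Discarding pasts with large energy.** Fix $J\in\{i,2i,4i,\dots\}$ and put $R=R_{2J}$, so that $R^2\le2R_J^2$. Define
$$
Q(x)=\sum_{j=J}^{2J}\min(z_j(x)^2,R^2),\qquad E=\{Q\le16BJ\}.
$$
The mean of $Q$ is at most $4BJ$, so $\mu(Q\le8BJ)\ge1/2$.

Apply (4) with $\Lambda=J^C$, bounding the last summand of $Q$ by $R^2$. We obtain
$$
\|Q(x)-Q(y)\|_{L^q(P_J)}\le CR^2M\le CJ^{2/3}.
$$
Strong mixing and Markov's inequality now give, for large $J$,
$$
\tfrac12\mu(E^c)\le4\alpha_J+P_J\big(Q(x)-Q(y)>8BJ\big)\le4\alpha_J+J^{-2}.
$$
Hence $\mu(E^c)\le1/J$. Let $\mu_E$ be $\mu$ conditioned on $E$.

**Bounding the defect of the block.** Choose any $H_j\in\mathcal F_R$ for $J\le j<2J$, with representing measures $\mathfrak m_j$. Put
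$$
\Gamma(x,y)=\sum_j\Big\{H_j\Big(\frac{z_j(x)+z_j(y)}{\sqrt2}\Big)-H_j(z_{j+1}(x))\Big\}.
$$
Apply (5) to $\Gamma/(2R^2)$. Hölder's inequality and $J^{1/q}=e$ give
$$
|\mathbb E_{P_J}[\Gamma\mathbf 1_{E\times E}]|\le2R^2/J+CR^2M(2/J)^{1-1/q}\le CJ^{-1/3}. \tag{12}
$$

Next, integrate the identity
$$
1-\cos(s+t)=(1-\cos s)+(1-\cos t)+\sin s\sin t-(1-\cos s)(1-\cos t)
$$
against each $\mathfrak m_j$. This expresses $\Gamma$ as
$$
\Gamma(x,y)=L(x)+L'(y)+\langle\Phi(x),\Phi'(y)\rangle,\qquad|L|,|L'|\le4Q.
$$
Here $\Phi$ takes values in $\bigoplus_jL^2(|\mathfrak m_j|;\mathbb R^2)$ and has components
$$
\big(\sin(\omega z_j/\sqrt2),\ 1-\cos(\omega z_j/\sqrt2)\big).
$$
The map $\Phi'$ differs from $\Phi$ only by signs. Both have squared norm at most $4Q$.

Consequently, $\Gamma\mathbf 1_{E\times E}$ is the inner product of
$$
\mathbf 1_E(x)\big(L(x)/\sqrt J,\ \sqrt J,\ \Phi(x)\big)\quad\text{and}\quad\mathbf 1_E(y)\big(\sqrt J,\ L'(y)/\sqrt J,\ \Phi'(y)\big).
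$$
Each vector has norm at most $C\sqrt J$. By (F1) and (12),
$$
|\mathbb E_{\mu_E\otimes\mu_E}\Gamma|\le C(J\alpha_J+J^{-1/3}).
$$
The $H_j$ were arbitrary. So this also bounds $\sum_{j=J}^{2J-1}\Delta_j$ for the laws of $z_j$ under $\mu_E$.

**Joining the blocks.** For each $j\ge i$, use the conditioned law from the block $[J,2J)$ that contains $j$. It is symmetric and within total variation $1/J$ of the exact law. Changing the conditioning at the end of a block adds at most $CR^2/J$ to the defect. Therefore
$$
\sum_{j\ge i}\Delta_j\le C\sum_{J=i,2i,\dots}(J\alpha_J+J^{-1/3})\le C\sum_{j>i/2}\alpha_j+Ci^{-1/3}.
$$
The right side tends to zero as $i\to\infty$, contradicting Lemma 7(a). Thus (C) fails, and Lemma 1 gives the remaining claims. ∎

### A.10 Proof of Theorem 12

The hypothesis implies $\beta(r)\to0$. Comparing terms on the ranges $2^{J/12}<r\le2^{J/6}$ gives
$$
\sum_{J\in\{2,4,8,\dots\}}\sqrt J(\log J)^{5/2}(\beta_J+1/J)<\infty. \tag{13}
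$$
Suppose that (C) holds, and let $J$ be a large power of two.

**A good set of pasts.** Let $\kappa\in[0,1]$ be the density of $P_J\wedge(\mu\otimes\mu)$ with respect to $\mu\otimes\mu$. Choose a version invariant under changing both signs. Its integral is at least $1-4\beta_J$. Thus the symmetric set
$$
E=\Big\{x:\int\kappa(x,y)\,\mu(dy)\ge3/4\Big\}
$$
has $\mu(E^c)\le16\beta_J$. Let $\mu_E$ be the conditioned law.

For $x,x'\in E$, the function $\min\{\kappa(x,\cdot),\kappa(x',\cdot)\}$ has integral at least $1/2$. Hence, for any bounded $f$,
$$
|f(x)-f(x')|^q\le2^q\int\big\{\kappa(x,y)|f(x)-f(y)|^q+\kappa(x',y)|f(x')-f(y)|^q\big\}\,\mu(dy).
$$
Integrate over $E\times E$ and use $\kappa\cdot(\mu\otimes\mu)\le P_J$. Jensen's inequality then gives
$$
\|f-\mathbb E_{\mu_E}f\|_{L^q(\mu_E)}\le4\|f(x)-f(y)\|_{L^q(P_J)}. \tag{14}
$$

**Bounding the defect of the block.** Let $\varphi_j$ be the characteristic function of $a_j$ under $\mu_E$. It is real by symmetry. Choose signs $\epsilon_j$ and frequencies
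$$
|t_j|\le\min\{\Lambda2^{-j/2},2^{-j/4}\}.
$$
Form $\Gamma$ as in Proposition 8, with $h_j(z)=\epsilon_je^{\mathrm it_jz}$. Its mean under $\mu_E\otimes\mu_E$ is
$$
\bar\Gamma=\sum_j\epsilon_j\{\varphi_j(t_j)^2-\varphi_{j+1}(t_j)\}.
$$

With $e_j=e^{\mathrm it_ja_j}$ and $p_j=\varphi_j(t_j)$,
$$
e_j(x)e_j(y)-p_j^2=(e_j(x)-p_j)e_j(y)+p_j(e_j(y)-p_j).
$$
For fixed $y$, the coefficients $\epsilon_je_j(y)$ have modulus one. So (4) and (14) apply to the signed sum of the first terms, uniformly in $y$. They also apply to the second terms and to the terms involving $a_{j+1}$. It follows that
$$
\|\Gamma-\bar\Gamma\|_{L^q(\mu_E\otimes\mu_E)}\le CM. \tag{15}
$$

The laws $P_J$ and $\mu_E\otimes\mu_E$ can be coupled to agree outside an event of probability at most $36\beta_J\le1/2$. Restricting (5) and (15) to the event of agreement gives $|\bar\Gamma|\le CM$. Thus $\Gamma$ has $L^q$ norm at most $CM$ under both laws. Hölder's inequality on the event of disagreement gives
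$$
|\bar\Gamma|\le1/J+CM(36\beta_J)^{1-1/q}\le CM(\beta_J+1/J).
$$
Choosing the signs, we conclude that
$$
\sum_{j=J}^{2J-1}|\varphi_j(t_j)^2-\varphi_{j+1}(t_j)|\le CM(\beta_J+1/J). \tag{16}
$$

**Counting epochs.** The set $E$ depends on $J$, but not on $\Lambda$ or the frequencies. For each $j$, use the law of $a_j$ conditioned on the set from its dyadic block. The change of conditioning at the end of a block adds at most $C\beta_J$ to (16). Enlarge $j_0$ to a power of two so that every conditioned law is within total variation $1/12$ of the unconditioned one.

Take $k$ with $\theta_k\ge e$, and consider the epochs of Lemma 7(c). On each, rescale the conditioned laws by $\sigma2^{-j/2}$ and bound $\Delta_j$ by (3) with $\Omega=j$. By parts (b) and (c) of Lemma 7, all frequencies that occur are allowed in (16) with $\Lambda=2J\theta_k$.

The proof of Proposition 8 gives the bound $C\sqrt{qKJ}$ with $K\le C(\log\Lambda+\log^2J)$. For this $\Lambda$, we may therefore use
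$$
M=\sqrt{J\log\theta_k}\,(\log J)^{3/2}
$$
in (4), (5), and hence (16). Summing Lemma 7(a) over the epochs gives
$$
\log\theta_k\le C+C\sqrt{\log\theta_k}\sum_J\sqrt J(\log J)^{5/2}(\beta_J+1/J).
$$
By (13), $\theta_k$ is bounded. This contradicts (C). ∎

### A.11 Proof of Theorem 13

Call a quantity *negligible* if it is $O(e^{-c\sqrt r})$.

**Step 1: the Gaussian sequence.** Put $c_k=b(k)/(4k)$ and
$$
h(z)=\exp\Big(-\sum_{k\ge1}c_kz^k\Big),\qquad f(t)=|h(e^{\mathrm it})|^2.
$$
Split each series at $k=1/|t|$, and use Abel summation on the tail. For $0<|t|\le\pi$ and $m\ge1$, this gives
$$
f(t)\asymp\exp\Big(-\frac12\sum_{k\le1/|t|}\frac{b(k)}k\Big),\qquad\Big|\sum_{k>m}c_k\sin kt\Big|\le Cb(m). \tag{17}
$$
In particular, $c|t|^{1/2}\le f(t)\le C$. The exponent of $h$ lies in the Hardy space $H^2$, so $h$ is outer.

Let $(G_i)$ be the centered stationary Gaussian sequence with spectral density $f$ relative to $dt/2\pi$. Splitting the Fejér integral at $|t|=n^{-1/2}$ gives
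$$
\operatorname{Var}\sum_{i=1}^nG_i\le Cn\exp\Big(-\frac12\sum_{k\le\sqrt n}\frac{b(k)}k\Big)+C\sqrt n\le Cn\exp\Big(-c\sum_{k\le n}\frac{b(k)}k\Big). \tag{18}
$$
The last step uses that $b$ is nonincreasing and at most one.

**Step 2: its mixing coefficients.** We use the following classical facts (Ibragimov and Rozanov, 1978, Chapters IV and V). The canonical correlations $\rho_l$ between $(G_i)_{i\le0}$ and $(G_i)_{i\ge r}$ are described by the Hankel matrix
$$
\mathsf H_r(\Theta)=\big(\widehat\Theta(-r-s-s')\big)_{s,s'\ge0},\qquad\Theta=\bar h/h=\exp\Big(2\mathrm i\sum_kc_k\sin kt\Big).
$$
Its operator norm bounds $\alpha_G(r)$. If it is Hilbert–Schmidt with norm less than one, the $\rho_l$ are its singular values, and the mutual information is $-\frac12\sum_l\log(1-\rho_l^2)$. Pinsker's inequality therefore gives $\beta_G(r)\le2\|\mathsf H_r(\Theta)\|_{\rm HS}$.

Let $m=\lceil\sqrt r\rceil$, and factor $\Theta=\Theta_1\Theta_2$ according to $k\le m$ and $k>m$. On the circles $|z|=e^{\pm1/m}$, the function
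$$
\Theta_1(z)=\exp\sum_{k\le m}c_k(z^k-z^{-k})
$$
has modulus at most $e$. Hence $|\widehat\Theta_1(l)|\le e^{1-|l|/m}$.

Let $\Pi$ be the Fourier truncation of $\Theta_1$ to $|l|\le r/2$. Then $\mathsf H_r(\Pi)=0$, and $\|\Theta_1-\Pi\|_\infty$ is negligible. By (17),
$$
\alpha_G(r)\le\|\Theta-\Pi\|_\infty\le Cb(m)+\text{negligible}. \tag{19}
$$

For absolute regularity, put $d_m^2=\sum_{k>m}b(k)^2/k$, which we may assume finite. The double-integral formula for the $H^{1/2}$ seminorm shows that composition with $s\mapsto e^{\mathrm is}$ does not increase it. Thus
$$
\sum_l|l|\,|\widehat\Theta_2(l)|^2\le Cd_m^2.
$$
It follows that $\|\mathsf H_1(\Theta_2)\|_{\rm HS}\le Cd_m$, and that $\|\mathsf H_s(\Theta_2)\|_{\rm HS}\le C\sqrt{1+|s|}$ for every integer $s$.

The operator $\mathsf H_r(\Pi\Theta_2)$ is $\mathsf H_1(\Theta_2)$ composed with multiplication by the analytic polynomial $z^{r-1}\Pi$. This polynomial is uniformly bounded on the unit circle. The remaining part,
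$$
\sum_{|l|>r/2}\widehat\Theta_1(l)\,\mathsf H_{r+l}(\Theta_2),
$$
has negligible Hilbert–Schmidt norm. Therefore
$$
\beta_G(r)\le Cd_m+\text{negligible}. \tag{20}
$$

**Step 3: the fractional part.** Let $Y_0$ be uniform on $[0,1)$ and independent of $G$. Define $Y_i-Y_{i-1}=\gamma+G_i$ for $i\in\mathbb Z$. The sequence $(G_i,Y_i\bmod1)$ is stationary.

Put $K_r(t)=\sum_{k=1}^re^{\mathrm ikt}$. For any trigonometric polynomial $p$ with no frequencies in $[1,r]$, Cauchy–Schwarz gives
$$
r^2=\Big|\int(K_r-p)\overline{K_r}\,\frac{dt}{2\pi}\Big|^2\le\int|K_r-p|^2f\,\frac{dt}{2\pi}\int\frac{|K_r|^2}{f}\,\frac{dt}{2\pi}.
$$
The last integral is at most $Cr^{3/2}$. Hence, given $(G_i)_{i\notin[1,r]}$, the sum $G_1+\dots+G_r$ is normal with variance at least $c\sqrt r$.

Given these variables and $Y_0$, the law of $Y_r\bmod1$ is thus uniform up to a negligible total variation error. Consequently, the right sides of (19) and (20) also bound the coefficients between
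$$
\sigma(Y_0,\ G_i:i\le0)\quad\text{and}\quad\sigma(Y_r\bmod1,\ G_i:i>r). \tag{21}
$$

**Step 4: rounding.** Define
$$
Y_i^+=\sup_{k\le i}Y_k,\qquad\widehat Y_i=\inf_{k\le i}(Y_k^++i-k),\qquad X_i=\lfloor\widehat Y_i\rfloor-\lfloor\widehat Y_{i-1}\rfloor.
$$
These are finite because $Y_k/k\to\gamma\in(0,1)$ as $k\to-\infty$. Since $\widehat Y_i=\min\{Y_i^+,\widehat Y_{i-1}+1\}$, its increments lie in $[0,1]$. Thus $X$ is a stationary binary sequence. Its past $(X_i)_{i\le0}$ is measurable with respect to the first field in (21).

Let $\eta=\min(\gamma,1-\gamma)/10$. Since $f$ is bounded, a Gaussian union bound shows that, outside an event of probability $Ce^{-cr}$,
$$
|Y_{-l}-Y_0+\gamma l|\le\eta\max(l,r)\qquad\text{for all }l\ge0.
$$
This has three consequences.

- For $k\ge-r/2$, the supremum defining $Y_k^+$ may be restricted to times at least $-r$. Earlier values are at most $Y_0-(\gamma-\eta)r$, whereas $Y_k^+\ge Y_0-\gamma r/2-\eta r$.
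- For $i\ge0$, the infimum defining $\widehat Y_i$ may be restricted to $k\ge-r/2$. Earlier $k$ have $Y_k^+-k\ge Y_0+4\eta r$, whereas $Y_0^+\le Y_0+\eta r$.
- We have $|\widehat Y_0-Y_0|\le\eta r$.

Shift the first two statements by $2r$. Outside an event of probability $Ce^{-cr}$, the whole sequence $(X_i)_{i>2r}$ then agrees with a function of the second field in (21). So (19) and (20) bound the mixing coefficients of $X$ at lag $2r+1$. This gives the stated rates.

By the third statement, the stationary sequence $\widehat Y_i-Y_i$ has exponential tails. Therefore $S_n-\sum_{i=1}^nG_i$ is bounded in $L^2$. In particular, $\mathbb EX_i=\gamma$, and $\mathbb ES_n^2$ satisfies the bound (18).

**Step 5: the scores.** Take i.i.d. uniform variables $V_i$, independent of $X$, and set
$$
T_i=\begin{cases}\gamma V_i,&X_i=1,\\ \gamma+(1-\gamma)V_i,&X_i=0.\end{cases}
$$
These scores are uniform and have no ties. By (F2), their mixing coefficients are at most those of $X$.

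Let $N=\sum_{i=1}^nX_i$ and $k=k_\gamma\le n$. Given $X$, the means of uniform order statistics give
$$
\mathbb E\big[|D_n-\gamma|\mid X\big]=
\begin{cases}
\gamma\dfrac{N+1-k}{N+1},&N\ge k,\\[2ex]
(1-\gamma)\dfrac{k-N}{n-N+1},&N<k.
\end{cases}
$$
Both expressions are at most $(|N-k|+1)/n$. Hence $\mathcal W_n\le(\mathbb E|S_n|+3)/n$, and the bound on $\mathbb ES_n^2$ completes the proof. ∎
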